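# The Identified Set for the Predictable Drift of a Semimartingale under Shared Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of real-valued semimartingales exposed to shared randomness is seen only through its cross-sections, which form a random flow of laws. We determine which drifts are compatible with such a flow when the martingale part is unrestricted. Let $Q_t$ be the cross-sectional quantile function. An integrable drift $b$, merely measurable in the state, is compatible if and only if the integral of $Q_t-\int_0^t b_r(Q_r)\,dr$ over $(p,1)$ is a submartingale for every $p$ and a martingale for $p=0$. At zero drift this unites the existence statement in Kellerer's theorem with Gilat's theorem that a non-negative submartingale is the modulus of a martingale. If the flow is continuous and has connected supports, every compatible drift is realised with continuous paths. A non-empty identified set has an element which is least in the convex order; it is mean-reverting and is given by a convex minorant. We also characterise the order statistics of finitely many martingales, and those of finitely many continuous martingales. For an affine drift driven by a hidden state, everything that the marginals add to their means is one upper bound on the slope.

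---

Mareček, Biffis, Langbridge and Shorten (2026) estimate the predictable part of a special semimartingale from repeated cross-sections of a population with a common factor. Their estimand is the drift conditioned on the current state and on the shared randomness. The fixed point of their decomposition uses only the means of the cross-sections (their Proposition 6.1). The means cannot tell the mean reversion of an individual from that of the hidden factor (their Remark 2.2). What does the rest of the flow say about the drift?

The difficulty is that the martingale part of a special semimartingale is arbitrary. It may jump, and it may respond to the shared randomness, as when one shock rescales every claim in an insurance book. The next cross-section is then itself a surprise. Even at the true drift, the realised marginals may fail the convex-order test which governs transport between them (their Remark G.1). Averaging the next marginal over the shock gives a valid test, but not a sharp one.

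We show that the object to be averaged is the quantile function. Section 2 describes the identified set by a family of submartingale conditions, linear in the drift. Section 3 constructs a population for every drift satisfying them, without assuming a density, ellipticity or any continuity of the drift. Section 4 treats continuous paths and the least drift, Section 5 finite populations, and Section 6 the hidden linear model. The proofs are in the appendices.

**Related work.** For a deterministic flow and zero drift, existence is due to Strassen (1965) in discrete time and to Kellerer (1972), who also obtains the Markov property, in continuous time. Lowther (2008, 2009) obtains continuous paths for continuous flows with connected supports. Beiglböck, Huesmann and Stebegg (2016) give a proof of Kellerer's theorem by compactness, and Boubel and Juillet (2022) work, as we do, with order-preserving kernels on quantile levels.

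For a random flow with two symmetric atoms and zero drift, our question is that of Gilat (1977); see also Protter and Sharpe (1979), Barlow and Yor (1980) and Barlow (1981). Banner and Ghomrasni (2008) and Ghomrasni and Menoukeu Pamen (2010) decompose the order statistics of given semimartingales. Section 5 solves the inverse problem.

The mimicking theorems of Gyöngy (1986) and Brunick and Shreve (2013), and the common-noise theorems of Lacker, Shkolnikov and Zhang (2023), start from a given process or given diffusion coefficients. Here neither is given. The driftless one-step form of our condition is akin to the maximal-covariance order on random measures of Beiglböck, Pammer and Schrott (2025). For drift admissibility and transport, see also Langbridge et al. (2026). We know of no earlier characterisation for general random flows in continuous time, even at zero drift.

## 1 Setting

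The shared randomness is carried by a stochastic basis $(\Omega,\mathcal S,\mathbb S,\mathbb P)$ on $[0,T]$ satisfying the usual conditions, with $\mathcal S=\mathcal S_T$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal S_t]$. Let $\|\cdot\|$ be the norm of $L^1(0,1)$, and let $\mathcal K$ be its cone of non-decreasing functions, that is, of quantile functions. Integrals of $L^1(0,1)$-valued variables are Bochner integrals. For $f,g\in L^1(0,1)$ put

$$
f\preceq g\iff \int_p^1 f\le\int_p^1 g\ \text{ for all }p\in[0,1],\text{ with equality at }p=0. \tag{1}
$$

On $\mathcal K$ this is the convex order of the corresponding laws.

**Definition 1.1 (Flows and fields).** A *flow* is an adapted càdlàg $\mathcal K$-valued process $Q$ such that $\|Q_t\|$ is of class (D). The law with quantile function $Q_t$ is $\mu_t$. A *field* is a function $b_t(\omega,x)$, measurable for the product of the progressive and Borel $\sigma$-fields, with $\mathbb E\int_0^T\!\int|b_t|\,d\mu_t\,dt<\infty$. Fields are identified when they agree $dt\,d\mathbb P\,d\mu_t$-almost everywhere.

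**Definition 1.2 (Populations).** A *population* with flow $\mu$ is a càdlàg process $X$ on an extension of the basis, with filtration $\mathbb F\supseteq\mathbb S$. We require $X-\int_0^\cdot a_t\,dt$ to be an $\mathbb F$-martingale for a progressive $a$ with $\mathbb E\int_0^T|a_t|\,dt<\infty$, and, for every $t$:

- **(P1)** $\mathcal F_t$ and $\mathcal S$ are conditionally independent given $\mathcal S_t$;
- **(P2)** the conditional law of $X_t$ given $\mathcal S$ is $\mu_t$.

Condition (P1) denies an individual advance knowledge of the shared shocks. By (P2), $\mu_t$ is the limiting cross-section of copies of $X$ which are independent given $\mathcal S$.

The *projected drift* of a population is the field $b$, supplied by the Radon–Nikodym theorem, such that

$$
\mathbb E\int_0^T a_t\,\psi_t(X_t)\,dt=\mathbb E\int_0^T b_t(X_t)\,\psi_t(X_t)\,dt\qquad\text{for all bounded fields }\psi. \tag{2}
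$$

This is the continuous-time form of the estimand of Mareček et al. The *identified set* $\mathcal D(\mu)$ consists of the projected drifts of all populations with flow $\mu$.

## 2 The identified set

Write $L_t(p)=\int_p^1Q_t(u)\,du$ for the amount held by the top fraction $1-p$ of the population. For a progressive $L^1(0,1)$-valued process $v$ with $\mathbb E\int_0^T\|v_t\|\,dt<\infty$, consider the condition

$$
L_t(p)-\int_0^t\!\!\int_p^1v_r(u)\,du\,dr\quad
\begin{cases}\text{is an $\mathbb S$-submartingale for }0<p<1,\\ \text{is an $\mathbb S$-martingale for }p=0.\end{cases}\tag{S}
$$

**Theorem 2.1 (The identified set).** *For a flow $\mu$ and a field $b$, the following are equivalent.*

- *(a) $b\in\mathcal D(\mu)$.*
- *(b) The process $v_t=b_t\circ Q_t$ satisfies* (S).
- *(c) There is a population with flow $\mu$ and drift $a_t=b_t(X_t)$.*

The implication (c)⇒(a) is immediate. The implication (a)⇒(b) holds because tomorrow's top group holds at least as much tomorrow as today's top group does (Appendix A). The substance is (b)⇒(c), which says that there is no other restriction.

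It follows that $\mathcal D(\mu)$ is convex. It is also stable under the addition of any field which is non-increasing in $x$ and centred under $\mu_t$. Cross-sections can therefore establish mean reversion, but they cannot exclude it.

**Remark 2.2 (Two criteria which fail).** Let $W$ be a shared Brownian motion and $T=1$.

Convex order of the realised marginals is not necessary for zero drift. If $\xi$ is an individual standard normal variable, then $X_t=\xi e^{W_t-t/2}$ is a martingale. Yet its cross-section contracts between any two dates with probability above one half.

Convex order against the averaged marginal is not sufficient. The flow $\mu_t=N(W_t,2-t)$ has $\mathbb E_s\mu_t=\mu_s$ for $s\le t$. But $L_t(p)=(1-p)W_t+\sqrt{2-t}\,c(p)$ with $c(p)>0$ for $0<p<1$, and this is not a submartingale. Hence $0\notin\mathcal D(\mu)$.

**Remark 2.3 (Scope).** The proof of necessity does not use (P1). Unobserved common factors are therefore covered by taking $\mathbb S$ to be generated by the flow and any observed inputs. The theorem concerns identification from the law of these observables, and does not provide an estimator. We claim neither uniqueness nor the Markov property for the population in (c).

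## 3 Constrained transport towards the expected quantile function

Assume (b). Applying (S) at rational $p$ and using continuity in $p$, we obtain, almost surely for each $s<t$,

$$
Q_s+\mathbb E_s\int_s^tv_r\,dr\ \preceq\ \mathbb E_sQ_t. \tag{3}
$$

The left side need not be monotone, so (3) is not a convex-order relation and Strassen's theorem does not apply.

We repair this by isotonic regression. For $g\in L^1(0,1)$, let $\mathcal Ig\in\mathcal K$ be such that $p\mapsto\int_p^1\mathcal Ig$ is the least concave majorant of $p\mapsto\int_p^1g$. For a partition $\pi=\{0=t_0<\dots<t_K=T\}$ put

$$
g_k=Q_{t_k}+\mathbb E_{t_k}\!\int_{t_k}^{t_{k+1}}\!v_r\,dr,\quad m_k=\mathcal Ig_k,\quad q_k=\mathbb E_{t_k}Q_{t_{k+1}},\quad
\epsilon(\pi)=\sum_k\mathbb E\|m_k-g_k\|. \tag{4}
$$

Since $p\mapsto\int_p^1q_k$ is concave, (3) gives $m_k\preceq q_k$. The first lemma shows that the repair is negligible along suitable partitions. Let $\mathbb D_n=\{jT2^{-n}:0\le j\le2^n\}$ and $\mathbb D=\bigcup_n\mathbb D_n$.

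**Lemma 3.1 (The cost of the repair).** *There are partitions $\pi_n\supseteq\mathbb D_n$ with $\epsilon_n:=\epsilon(\pi_n)\to0$.*

A copula is the law $D$ of a pair $(U,U')$ of uniform variables. Call it *totally positive* (of order two) if, for all intervals $A<A'$ and $B<B'$,

$$
D(A\times B')\,D(A'\times B)\le D(A\times B)\,D(A'\times B'). \tag{5}
$$

**Lemma 3.2 (One step).**

- *(i) If $m,q\in\mathcal K$ and $m\preceq q$, there is a totally positive copula $D(m,q)$ under which $\mathbb E[q(U')\mid U]=m(U)$. It can be chosen Borel in $(m,q)$.*
- *(ii) If $U,U',U''$ is a Markov chain whose consecutive pairs have totally positive copulas, then so has $(U,U'')$.*

The copula is a limit of maximum-entropy couplings with prescribed row means. These are the couplings of the E-step of Mareček et al.; see also Nutz and Wiesel (2024).

Take $\pi=\pi_n$. Given $\mathcal S$, let the ranks $U_0,\dots,U_K$ form a Markov chain in which $(U_k,U_{k+1})$ has law $D(m_k,q_k)$. Set

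$$
X^n_t=Q_t(U_k)\quad(t_k\le t<t_{k+1}),\qquad X^n_T=Q_T(U_K).
$$

Thus the next rank is drawn before the shared shock is revealed, and the shock preserves ranks. Condition (P2) holds exactly, at every $t$.

The conditional law of $(U_0,\dots,U_{k+1})$ given $\mathcal S$ is $\mathcal S_{t_k}$-measurable. Conditionally on this vector and on $\mathcal S_{t_k}$, the variable $X^n_{t_{k+1}}$ therefore has mean $q_k(U_{k+1})$. Likewise $\int_{t_k}^{t_{k+1}}v_r(U_k)\,dr$ has mean $(g_k-Q_{t_k})(U_k)$. With $\mathcal F^n_k=\mathcal S_{t_k}\vee\sigma(U_0,\dots,U_k)$, this gives

$$
\mathbb E\Bigl[X^n_{t_{k+1}}-X^n_{t_k}-\int_{t_k}^{t_{k+1}}b_r(X^n_r)\,dr\Bigm|\mathcal F^n_k\Bigr]=(m_k-g_k)(U_k). \tag{6}
$$

The expected moduli of the right sides sum to $\epsilon_n$. Appendix C shows that a subsequential limit of $X^n$ is the population required in (c).

## 4 Continuous paths and the least drift

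One might hope to shrink the identified set by excluding jumps. For continuous flows with connected supports, this gains nothing.

**Theorem 4.1 (Continuous paths).** *Let $Q$ be continuous and $b\in\mathcal D(\mu)$. The population in Theorem 2.1(c) can be chosen so that, almost surely and for all $t$, $\mu_t$ gives no mass to the open interval between $X_{t-}$ and $X_t$. If almost surely every $\mu_t$ has connected support, this population has continuous paths.*

The link between total positivity and continuity goes back to Karlin and McGregor (1959). In Appendix D, inequality (5) bounds the probability of a long move by a product of the probabilities of two shorter ones.

Suppose now that $\mathcal D(\mu)\neq\emptyset$, so that each $L(p)$ is a special semimartingale. For rational $p\in[0,1]$, let $\gamma_t(p)$ be the density of the absolutely continuous part of its compensator. Thus $\gamma_t(0)$ is the drift of the mean, and $\gamma_t(1)=0$. Let $\Gamma_t$ be the greatest convex function on $[0,1]$ lying below $\gamma_t$ at the rationals.

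**Theorem 4.2 (The least drift).** *There is $b^\star\in\mathcal D(\mu)$ with $b^\star_t(Q_t(u))=-\Gamma_t'(u)$. For every $b\in\mathcal D(\mu)$ and almost every $(t,\omega)$,*

$$
\int f(b^\star_t)\,d\mu_t\le\int f(b_t)\,d\mu_t\qquad\text{for all convex }f:\mathbb R\to\mathbb R.
$$

*A population with drift $b_t^\star(X_t)$ therefore minimises $\mathbb E\int_0^Tf(a_t)\,dt$ among populations with flow $\mu$, for all convex $f$ at once. In particular,*

$$
\min\ \mathbb E\int_0^T|a_t|\,dt=\mathbb E\int_0^T\Bigl(\gamma_t(0)-2\inf_p\gamma_t(p)\Bigr)dt. \tag{7}
$$

Since $\Gamma_t$ is convex, the least drift is non-increasing in the state. For the second flow of Remark 2.2 it is $b_t^\star(x)=-(x-W_t)/(2(2-t))$.

The static analogue, for two deterministic laws, is the projection in the convex order. Its independence of the cost is due to Gozlan et al. (2018), and its expression by a convex minorant to Alfonsi, Corbetta and Jourdain (2020).

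## 5 Finite populations

Suppose that $M$ individuals are observed without labels, so that the data are the order statistics $Y^1\le\dots\le Y^M$. We take these adapted, càdlàg and of class (D). Let $b$ be a field for $\mu_t=M^{-1}\sum_i\delta_{Y^i_t}$, and put

$$
\Sigma^k_t=\sum_{i>k}\Bigl(Y^i_t-\int_0^tb_r(Y^i_r)\,dr\Bigr),\qquad 0\le k<M.
$$

A *labelling* is a family of càdlàg processes $X^1,\dots,X^M$ with order statistics $Y$, on an extension satisfying (P1), such that each $X^i-\int_0^\cdot b_r(X^i_r)\,dr$ is a martingale in the one filtration $\mathbb F$.

**Theorem 5.1 (Order statistics).**

- *(i) A labelling exists if and only if $\Sigma^0$ is a martingale and $\Sigma^1,\dots,\Sigma^{M-1}$ are submartingales.*
- *(ii) Suppose that this holds and that $Y$ is continuous. Let $\Lambda^k$ be the increasing part of $\Sigma^k$. If $d\Lambda^k$ is almost surely carried by $\{t:Y^k_t=Y^{k+1}_t\}$ for every $k\ge1$, then every labelling is continuous. Otherwise none is.*

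For $M=2$, $Y^1=-Y^2$ and $b=0$, part (i) is Gilat's theorem, and part (ii) recovers the continuous case of Barlow and Yor.

## 6 A drift driven by a hidden state

Consider $b_t(x)=\beta x+z_t$, with $z$ progressive and integrable. This includes the continuous-time form of the affine model of Mareček et al., in which $z$ is a constant plus the output of a linear system. Write $\bar x_t=L_t(0)$ and $C_t(p)=L_t(p)-(1-p)\bar x_t\ge0$. Put

$$
\beta^+=\sup\Bigl\{\beta:\ C(p)-\beta\int_0^\cdot C_r(p)\,dr\text{ is a submartingale for every }p\Bigr\}\in[-\infty,\infty].
$$

**Corollary 6.1.** *The field $\beta x+z_t$ belongs to $\mathcal D(\mu)$ if and only if $\bar x-\int_0^\cdot(\beta\bar x_r+z_r)\,dr$ is a martingale and $\beta\le\beta^+$.*

*Proof.* The process in (S) is $C(p)-\beta\int C(p)\,dr$ plus $1-p$ times the compensated mean. The set defining $\beta^+$ is closed. Since $C\ge0$, it contains every number below any of its elements. ∎

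Among the allocations of poles which the means permit, the flow thus excludes exactly those which give the individual a pole above $\beta^+$.

For an example, let

$$
dX_t=(\beta_0X_t+z_t)\,dt+\sigma\,d\widetilde W_t+\sigma_0X_t\,dW_t.
$$

Here $W$ and the square-integrable process $z$ are shared. The Brownian motion $\widetilde W$ and the non-degenerate Gaussian $X_0$ are independent of each other and of $\mathcal S$. With $\mathcal E_t=\exp((\beta_0-\sigma_0^2/2)t+\sigma_0W_t)$, the cross-section is Gaussian with variance $s_t^2=\mathcal E_t^2(s_0^2+\sigma^2\int_0^t\mathcal E_r^{-2}dr)$. Each $C_t(p)$ is a constant multiple of $s_t$, and Itô's formula gives

$$
ds_t=\Bigl(\beta_0s_t+\frac{\sigma^2}{2s_t}\Bigr)dt+\sigma_0s_t\,dW_t,\qquad
\beta^+=\beta_0+\operatorname*{ess\,inf}_{t,\omega}\frac{\sigma^2}{2s_t^2}. \tag{8}
$$

Suppose that $\sigma_0=0$, $\beta_0<0$ and $s_0^2$ is at most the stationary variance $\sigma^2/(2|\beta_0|)$. Then $\beta^+\ge0$, and every stable allocation survives. By Theorem 4.1 this remains so if continuous paths are required.

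Suppose instead that $\sigma_0\ne0$. Then $s_t$ is unbounded, so $\beta^+=\beta_0$: the true slope is the largest compatible one. The analogous condition on the variance, that $s^2-2\beta\int s^2dr$ be a submartingale, gives only $\beta\le\beta_0+\sigma_0^2/2$.

## 7 Conclusion

A random flow of marginals restricts the drift through one martingale condition on its mean and one submartingale condition on each upper-tail sum, and in no other way. The same conditions govern infinite and finite populations. They determine a least drift, and they reduce the within-marginal information about an affine drift to the number $\beta^+$. The proofs rely on the order of the line, and we do not know the corresponding description for a measurable drift in higher dimension.

## Appendix A. Proof of necessity

In the appendices, processes and filtrations are frozen after $T$, and drifts vanish there.

Two limits as $h\downarrow0$ will be used. For $s<t$ and bounded $\mathcal S_s$-measurable $G$, right-continuity and class (D) give

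$$
\frac1h\int_s^t\mathbb E\bigl[G\,(L_{r+h}(p)-L_r(p))\bigr]\,dr\longrightarrow\mathbb E\bigl[G\,(L_t(p)-L_s(p))\bigr]. \tag{9}
$$

For an integrable process $f$ with values in $\mathbb R$ or $L^1(0,1)$, continuity of translation gives

$$
\int_0^T\frac1h\int_r^{r+h}\mathbb E\|f_{r'}-f_r\|\,dr'\,dr\longrightarrow0. \tag{10}
$$

**Proof of (a)⇒(b).** Fix $p\in(0,1)$. Let $\psi_r(x)$ be $1$ for $x>Q_r(p)$ and $0$ for $x<Q_r(p)$. At $x=Q_r(p)$, give it the least value in $[0,1]$ which makes $\int\psi_r\,d\mu_r=1-p$. Then $\psi$ is a bounded field, and $\int f\psi_r\,d\mu_r=\int_p^1f\circ Q_r$ for every $f\in L^1(\mu_r)$.

Put $\xi_r=\psi_r(X_r)$ and $c=Q_{r+h}(p)$. Since $\xi_rX_{r+h}\le\xi_rc+(X_{r+h}-c)_+$, condition (P2) gives

$$
\mathbb E[\xi_rX_{r+h}\mid\mathcal S]\le(1-p)c+\int(x-c)_+\,d\mu_{r+h}=L_{r+h}(p),\qquad \mathbb E[\xi_rX_r\mid\mathcal S]=L_r(p).
$$

For $G\ge0$ as in (9) and $r\in[s,t]$, the variable $G\xi_r$ is $\mathcal F_r$-measurable. Hence

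$$
\mathbb E\bigl[G(L_{r+h}(p)-L_r(p))\bigr]\ge\mathbb E\bigl[G\xi_r(X_{r+h}-X_r)\bigr]=\mathbb E\Bigl[G\xi_r\int_r^{r+h}a_{r'}\,dr'\Bigr].
$$

Divide by $h$, integrate over $r\in[s,t]$, and apply (9), (10) and (2). This gives

$$
\mathbb E\bigl[G(L_t(p)-L_s(p))\bigr]\ge\mathbb E\int_s^tG\xi_ra_r\,dr=\mathbb E\Bigl[G\int_s^t\!\!\int_p^1v_r(u)\,du\,dr\Bigr].
$$

For $p=0$ take $\xi_r=1$, and every inequality is an equality. ∎

## Appendix B. Proofs: the transport step

**Proof of Lemma 3.1.** The map $\mathcal I$ preserves integrals and fixes $\mathcal K$. It preserves the pointwise order, by the max–min formula

$$
\mathcal Ig(u)=\sup_{u'<u}\ \inf_{u''\ge u}\ \frac1{u''-u'}\int_{u'}^{u''}g\qquad\text{a.e.}
$$

As in Crandall and Tartar (1980), it follows that $\int(\mathcal Ig-\mathcal If)_+\le\int(\mathcal I(g\vee f)-\mathcal If)=\int(g-f)_+$. So $\mathcal I$ is non-expansive in $L^1$, and $\|\mathcal Ig-g\|\le2\operatorname{dist}(g,\mathcal K)$.

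We obtain two bounds on the contribution of a cell to $\epsilon(\pi)$. Since $Q_s\in\mathcal K$, any cell $[s,t]$ contributes at most $2\mathbb E\int_s^t\|v_r\|\,dr$. A cell $[s,s+h]$ also contributes at most $2h\delta_h(s)$, where

$$
\delta_h(s)=\frac1h\mathbb E\operatorname{dist}(Q_s+hv_s,\mathcal K)+\frac1h\int_s^{s+h}\mathbb E\|v_r-v_s\|\,dr.
$$

We claim that $\int_0^T\delta_h\to0$. The second term is covered by (10). For the first, fix $(s,\omega)$ with $b_s\in L^1(\mu_s)$. If $\ell$ is Lipschitz, then $Q_s+h\,\ell\circ Q_s\in\mathcal K$ for small $h$. Therefore

$$
\limsup_{h\downarrow0}h^{-1}\operatorname{dist}(Q_s+hv_s,\mathcal K)\le\inf_\ell\int|b_s-\ell|\,d\mu_s=0.
$$

The quotient is at most $\|v_s\|$, so dominated convergence proves the claim.

By averaging over $\theta\in[0,h)$, some grid $(\theta+h\mathbb Z)\cap[0,T]$ has $\sum_sh\delta_h(s)\le\int_0^T\delta_h$, the sum running over its points. Adjoin $\mathbb D_n$ to this grid. At most $2^{n+1}$ cells have an endpoint in $\mathbb D_n$. By the first bound, their total contribution tends to zero with $h$, uniformly in $\theta$. The other cells contribute at most $2\int_0^T\delta_h$. For each $n$, choose $h$ so small that $\epsilon(\pi)\le1/n$. ∎

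**Proof of Lemma 3.2.** (i) Let $m^N,q^N\in\mathbb R^N$ be the averages of $m,q$ over $N$ equal cells. Both vectors are non-decreasing, and $m^N$ is majorised by $q^N$. By the Hardy–Littlewood–Pólya theorem, $m^N=P^0q^N$ for some doubly stochastic matrix $P^0$.

Put $\tilde m^N_i=(1-N^{-1})m^N_i+N^{-1}\int q$. The doubly stochastic matrices $P$ with $Pq^N=\tilde m^N$ form a polytope. It contains the positive matrix with entries $(1-N^{-1})P^0_{ij}+N^{-2}$. The maximiser of $-\sum P_{ij}\log P_{ij}$ over the polytope is therefore positive, and Lagrange's conditions give

$$
P_{ij}=c_i\,c'_j\,e^{\theta_iq^N_j}.
$$

If $q^N$ is constant we may take $\theta=0$. Otherwise the mean of $q^N$ under weights proportional to $c'_je^{\theta q_j^N}$ is strictly increasing in $\theta$. Since $\tilde m^N$ is non-decreasing, so is $(\theta_i)$. For $i\le i'$ and $j\le j'$ we get

$$
\frac{P_{ij}P_{i'j'}}{P_{ij'}P_{i'j}}=e^{(\theta_{i'}-\theta_i)(q^N_{j'}-q^N_j)}\ge1.
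$$

On integrating, the copula with density $NP_{ij}$ on cell $(i,j)$ satisfies (5).

Copulas form a compact metrisable space under weak convergence. Rectangles are continuity sets for every copula, so (5) is a closed condition. For continuous $\varphi$, the map $(D,q)\mapsto\int\varphi(u)q(u')\,dD$ is jointly continuous. Indeed, it is continuous in $D$ for continuous $q$, and Lipschitz in $q\in L^1$ uniformly in $D$. As step functions, $q^N\to q$ and $\tilde m^N\to m$ in $L^1$. Any limit point of these copulas thus has the required properties.

The same remarks show that the admissible triples $(m,q,D)$ form a closed set, with non-empty compact sections. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection.

(ii) This is the composition formula of Karlin (1968). Put $f_A(u)=\mathbb P(U\in A\mid U'=u)$ and $h_B(u)=\mathbb P(U''\in B\mid U'=u)$. The Markov property gives $\mathbb P(U\in A,U''\in B)=\int f_Ah_B$. For $(U,U'')$, the right side of (5) minus the left side is then

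$$
\iint_{u<u'}\bigl[f_A(u)f_{A'}(u')-f_A(u')f_{A'}(u)\bigr]\bigl[h_B(u)h_{B'}(u')-h_B(u')h_{B'}(u)\bigr]\,du\,du'.
$$

Both brackets are non-negative almost everywhere, by (5) and Lebesgue differentiation. ∎

## Appendix C. Proof of sufficiency

Let $\phi(x)=\sqrt{1+x^2}$ and $V_t=\int\phi\,d\mu_t+\int_0^t\|v_r\|\,dr$. The process $V$ is càdlàg, of class (D), and continuous wherever $Q$ is.

**Lemma C.1 (Displacements).** *For each $\eta>0$ there is $c_\eta$ such that, for all $n$ and all $\mathbb S$-stopping times $\sigma\le\tau$ with values in $\pi_n$,*

$$
\mathbb E\bigl[|X^n_\tau-X^n_\sigma|\wedge1\bigr]\le\eta+c_\eta\bigl(\mathbb E[V_\tau-V_\sigma]+\epsilon_n\bigr). \tag{11}
$$

*Proof.* Put $\mathsf B(x,y)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$. The times $\sigma,\tau$ are $\mathcal S$-measurable, so (P2) holds at them. Since $|\phi'|\le1$, identity (6) gives

$$
\bigl|\mathbb E[\phi'(X^n_\sigma)(X^n_\tau-X^n_\sigma)]\bigr|\le\mathbb E\int_\sigma^\tau\|v_r\|\,dr+\epsilon_n.
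$$

Hence $\mathbb E\,\mathsf B(X^n_\sigma,X^n_\tau)\le\mathbb E[V_\tau-V_\sigma]+\epsilon_n$. By class (D), there is $R$ with $\mathbb P(|X^n_\sigma|>R)\le\eta/2$ for all $n$ and $\sigma$. Take $1/c_\eta$ to be the infimum of $\mathsf B$ over $\{|x|\le R,\ |y-x|\ge\eta/2\}$, which is positive. ∎

**Proof of (b)⇒(c).**

*Step 1: the limit.* We use the compactness theorem for stable convergence (Jacod and Mémin, 1981). Let $\xi^n$ be random elements of a Polish space $E$, defined on extensions of $(\Omega,\mathcal S,\mathbb P)$, with tight laws. The theorem provides a subsequence and an extension of $\mathbb P$ to $\Omega\times E$, with second coordinate $\xi$, such that $\mathbb E[G\Phi(\xi^n)]\to\mathbb E[G\Phi(\xi)]$ for all bounded $\mathcal S$-measurable $G$ and bounded continuous $\Phi$.

The law of $X^n_t$ does not depend on $n$. The theorem therefore applies to $(X^n_t)_{t\in\mathbb D}$ in $\mathbb R^{\mathbb D}$, and gives a limit $(X_t)_{t\in\mathbb D}$.

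Put $\mathcal F^0_t=\mathcal S_t\vee\sigma(X_r:r\in\mathbb D,\ r\le t)$. Condition (P2) passes to the limit for $t\in\mathbb D$. So does the identity $\mathbb E[(G-\mathbb E_tG)\,\Phi((X^n_r)_{r\le t})]=0$, which gives (P1) for $\mathcal F^0_t$.

*Step 2: regularisation.* Fix $s<t$ in $\mathbb D$. A *test variable* is $Z=\sum_i\mathbf 1_{G_i}\Phi_i((X_r)_{r\le s})$, where the $G_i\in\mathcal S_s$ form a finite partition and the $\Phi_i$ are continuous with $|\Phi_i|\le1$. Test variables are dense, for convergence in probability, in the unit ball of $L^\infty(\mathcal F^0_s)$.

Let $Z^n$ be the same function of $X^n$. For large $n$, (6) gives

$$
\Bigl|\mathbb E\Bigl[Z^n\Bigl(X^n_t-X^n_s-\int_s^tb_r(X^n_r)\,dr\Bigr)\Bigr]\Bigr|\le\epsilon_n. \tag{12}
$$

By uniform integrability, $\mathbb E[Z^n(X^n_t-X^n_s)]\to\mathbb E[Z(X_t-X_s)]$. It follows that

$$
\mathbb E\bigl|\mathbb E[X_t-X_s\mid\mathcal F^0_s]\bigr|\le\mathbb E\int_s^t\|v_r\|\,dr.
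$$

So $X$ is a quasimartingale along $\mathbb D$, hence a difference of two non-negative supermartingales (Rao, 1969). Almost surely it has finite one-sided limits everywhere.

Inequality (11) at fixed times passes to the limit, so $X$ is right-continuous in probability on $\mathbb D$. Its right limits thus define a càdlàg extension to $[0,T]$. Let $\mathbb F$ be the usual augmentation of $(\mathcal F^0_t)$. Conditions (P1) and (P2) extend to all $t$ by right-continuity.

*Step 3: the drift.* Let $r$ lie outside the countable set of times at which $Q$ or $X$ jumps with positive probability. Let $r_j$ and $r^n$ be the last points of $\mathbb D_j$ and $\pi_n$ not exceeding $r$. For $n\ge j$, Lemma C.1 gives

$$
\mathbb E\bigl[|X^n_r-X^n_{r_j}|\wedge1\bigr]\le\mathbb E\|Q_r-Q_{r^n}\|+\eta+c_\eta\bigl(\mathbb E[V_{r^n}-V_{r_j}]+\epsilon_n\bigr).
$$

The right side tends to $\eta$ as first $n$ and then $j$ tends to infinity. Also $X_{r_j}\to X_r$ almost surely. For bounded $\mathcal S$-measurable $G$ and bounded Lipschitz $\ell$, we conclude that $\mathbb E[Z^nG\,\ell(X^n_r)]\to\mathbb E[ZG\,\ell(X_r)]$.

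Integrating in $r$, we obtain

$$
\mathbb E\Bigl[Z^n\int_s^tf_r(X^n_r)\,dr\Bigr]\longrightarrow\mathbb E\Bigl[Z\int_s^tf_r(X_r)\,dr\Bigr]
$$

for $f_r(x)=G\,\mathbf 1_J(r)\,\ell(x)$, with $J$ an interval. Such functions span a dense subspace of $L^1(dr\,d\mathbb P\,d\mu_r)$. By (P2), both sides are linear functionals of $f$ of norm at most one on that space. The convergence therefore holds for $f=b$.

By (12), $X-\int_0^\cdot b_r(X_r)\,dr$ is a martingale along $\mathbb D$. By right-continuity it is an $\mathbb F$-martingale. ∎

## Appendix D. Proof of the continuity theorem

We show that the population just constructed has the properties in Theorem 4.1. Write $\mathbf P=\mathbb P(\,\cdot\mid\mathcal S)$. For $s,t\in\pi_n$ put

$$
d_n(s,t)=\mathbb E\bigl[|X^n_t-X^n_s|\wedge1\bigm|\mathcal S\bigr],\qquad w_n(\delta)=\max_{|t-s|\le\delta}d_n(s,t).
$$

Then $d_n$ is a pseudometric on $\pi_n$, and $d_n(s,t)$ is $\mathcal S_{s\vee t}$-measurable.

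*Step 1: no sudden collective move.* We claim that

$$
\lim_{\delta\downarrow0}\limsup_n\mathbb P(w_n(\delta)>\zeta)=0\qquad\text{for every }\zeta>0. \tag{13}
$$

The argument follows Aldous (1978). Let $\kappa(\delta)=\limsup_n\sup\mathbb E\,d_n(\sigma,\tau)$, the supremum running over $\pi_n$-valued $\mathbb S$-stopping times with $\sigma\le\tau\le\sigma+\delta$. Since $V$ is continuous and of class (D), Lemma C.1 gives $\kappa(\delta)\to0$ as $\delta\downarrow0$.

First consider single steps. The variable

$$
e_k=\mathbb E\bigl[|Q_{t_k}(U_{k+1})-Q_{t_k}(U_k)|\wedge1\bigm|\mathcal S\bigr]
$$

is $\mathcal S_{t_k}$-measurable. It differs from $d_n(t_k,t_{k+1})$ by at most $\|Q_{t_{k+1}}-Q_{t_k}\|\wedge1$, whose maximum over $k$ tends to zero almost surely.

Fix $\eta>0$. Let $(\sigma,\tau)=(t_k,t_{k+1})$ for the first $k$ with $e_k>\eta$, and $(T,T)$ if there is none. These are stopping times, and

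$$
\eta\,\mathbb P(\max_ke_k>\eta)\le\mathbb E\,d_n(\sigma,\tau)+o(1)\longrightarrow0.
$$

Hence $\max_kd_n(t_k,t_{k+1})\to0$ in probability.

Next put $\tau_0=0$. Let $\tau_{i+1}$ be the first $t\in\pi_n$ after $\tau_i$ with $d_n(\tau_i,t)>\eta$, or $\infty$ if there is none. Take $\sigma=\tau_i\wedge T$, and let $\tau$ be the smaller of $\tau_{i+1}$ and the last point of $\pi_n$ not exceeding $\sigma+\delta$. Markov's inequality gives

$$
\limsup_n\mathbb P(\tau_{i+1}\le T,\ \tau_{i+1}-\tau_i\le\delta)\le\kappa(\delta)/\eta.
$$

On $\{\tau_l\le T\}$, at least half of the first $l$ gaps are at most $2T/l$. So $\limsup_n\mathbb P(\tau_l\le T)\le2\kappa(2T/l)/\eta$, and

$$
\limsup_n\mathbb P(\text{some finite gap is at most }\delta)\le\frac{2\kappa(2T/l)+l\,\kappa(\delta)}\eta.
$$

This vanishes on letting $\delta\downarrow0$ and then $l\to\infty$. If no finite gap is at most $\delta$, an interval of length $\delta$ contains at most one $\tau_i$. The triangle inequality then gives $w_n(\delta)\le3\eta+\max_kd_n(t_k,t_{k+1})$. This proves (13).

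*Step 2: no jump across mass.* Fix rationals $x_1<x_2<x_3<x_4$ and $0<\eta\le\min(1,x_4-x_3)$, and a closed interval $J$ with endpoints in $\mathbb D$. Put $I=(x_2,x_3)$ and

$$
\Omega_0=\bigl\{\mu_t((x_2+\eta,x_3-\eta))\ge\eta\text{ for all }t\in J\cap\mathbb D\bigr\}\in\mathcal S.
$$

Let $s<t$ be consecutive points of $\mathbb D_j\cap J$, let $n\ge j$, and let $0<\zeta\le\eta^2/2$. On $\Omega_0\cap\{w_n(2^{-j}T)\le\zeta\}$ we have $\mathbf P(|X^n_t-X^n_s|\ge\eta)\le\zeta/\eta$. On this event, therefore,

$$
\mathbf P(X^n_s\in I,\ X^n_t\in I)\ge\eta/2,\qquad\mathbf P(X^n_s\in I,\ X^n_t>x_4)\le\zeta/\eta.
$$

By Lemma 3.2(ii), the ranks at times $s$ and $t$ have a totally positive copula under $\mathbf P$. Since $Q_s$ and $Q_t$ are monotone, (5) also holds for the law of $(X^n_s,X^n_t)$. Taking $A=(-\infty,x_1)$, $A'=B=I$ and $B'=(x_4,\infty)$ gives

$$
\mathbf P(X^n_s<x_1,\ X^n_t>x_4)\le\frac{2\zeta}{\eta^2}\,\mathbf P(X^n_s<x_1,\ X^n_t>x_2). \tag{14}
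$$

By Doob's upcrossing argument and (6), the expected number of upcrossings of $[x_1,x_2]$ by $X^n$ along $\pi_n$ is at most

$$
c=\frac{\mathbb E\|Q_T\|+|x_1|+\mathbb E\int_0^T\|v_r\|\,dr+\sup_n\epsilon_n}{x_2-x_1}.
$$

Let $O_j\subset\mathbb R^{\mathbb D}$ be the open set of paths which pass from below $x_1$ to above $x_4$ between two consecutive points of $\mathbb D_j\cap J$. Summing (14) and using stable convergence,

$$
\mathbb P(\Omega_0\cap\{X\in O_j\})\le\limsup_n\mathbb P\bigl(w_n(2^{-j}T)>\zeta\bigr)+2c\zeta/\eta^2.
$$

By (13), and since $\zeta$ is arbitrary, the left side tends to zero as $j\to\infty$.

A path with $X_{t-}<x_1$ and $X_t>x_4$ at some $t\in J\setminus\{\min J\}$ belongs to $O_j$ for all large $j$. By Fatou's lemma, such jumps have probability zero on $\Omega_0$.

Now suppose that $X_{t-}<X_t$ and $\mu_t((X_{t-},X_t))>0$. The mass of an open interval is lower semicontinuous in time, so this jump falls under one of the countably many cases just excluded. Downward jumps are treated by reflection, which preserves (5). This proves the first assertion.

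*Step 3: connected supports.* Work under a regular conditional law of the path given $\mathcal S$, with $\omega$ fixed outside a null set. By (P2) on $\mathbb D$ and continuity of $\mu$, both $X_t$ and $X_{t-}$ have law $\mu_t$ for every $t>0$.

For rational $x$, let $\mathcal T=\{t:\mu_t((x,\infty))=0\}$. Choose a countable dense $\mathcal T_0\subseteq\mathcal T$ containing the countably many points of $\mathcal T$ which are isolated on at least one side. Almost surely $X_{t-}\vee X_t\le x$ on $\mathcal T_0$. Every other point of $\mathcal T$ is a limit of points of $\mathcal T_0$ from both sides, so the inequality holds on $\mathcal T$.

The same argument applies from below. Thus almost surely, for all $t$, both $X_{t-}$ and $X_t$ lie in the convex hull of the support of $\mu_t$. If the support is an interval, any jump would cross positive mass, which Step 2 excludes. ∎

## Appendix E. Proof of the least-drift theorem

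*Step 1: a pointwise form of* (S). Fix $b^0\in\mathcal D(\mu)$ and put $v^0=b^0\circ Q$. By the Doob–Meyer theorem, the compensator of $L(p)$ is $\int_0^\cdot\int_p^1v^0_r\,du\,dr$ plus a predictable increasing process, which vanishes for $p=0$. Its singular part is therefore increasing, and is absent for $p=0$.

We take $\gamma(p)$ progressive, using left derivatives. By uniqueness of the canonical decomposition and continuity in $p$, an integrable progressive $v$ satisfies (S) if and only if, for almost every $(t,\omega)$,

$$
\int_p^1v_t\le\gamma_t(p)\quad\text{for all rational }p,\text{ with equality at }p=0. \tag{15}
$$

*Step 2: the convex minorant.* Let $v$ satisfy (15), and let $v_t^\downarrow$ be the non-increasing rearrangement of $v_t$. The function $p\mapsto\int_p^1v^\downarrow_t$ is convex and lies below $\int_p^1v_t$. Hence

$$
\int_p^1v_t^\downarrow\le\Gamma_t(p)\le(1-p)\gamma_t(0). \tag{16}
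$$

Taking $v=v^0$ shows that $\Gamma_t$ is continuous on $[0,1]$, with $\Gamma_t(0)=\gamma_t(0)$ and $\Gamma_t(1)=0$. So $\Gamma_t(p)=\int_p^1v^\star_t$, where $v^\star_t=-\Gamma_t'$ is non-increasing. The process $v^\star$ is progressive, because $\Gamma_t$ is the supremum of the affine minorants of $\gamma_t$ with rational coefficients.

The first inequality in (16) says that $\int_0^pv^\star_t\le\int_0^pv_t^\downarrow$, with equality at $p=1$. The law of $v^\star_t$ is therefore below that of $v_t$ in the convex order. In particular $\|v^\star_t\|\le\|v^0_t\|$, so $v^\star$ is integrable and satisfies (S).

*Step 3: $v^\star$ is a function of the state.* This needs proof when $\mu_t$ has atoms. Let $R_t$ be conditional expectation on $(0,1)$ given $\sigma(Q_t)$, which averages over the maximal intervals on which $Q_t$ is constant. The function $p\mapsto\int_p^1R_tf$ is obtained from $p\mapsto\int_p^1f$ by linear interpolation across those intervals. By concavity, $f\preceq q$ with $q\in\mathcal K$ implies $R_tf\preceq q$.

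Apply this to (3) for $v^\star$, noting that $R_rQ_r=Q_r$. We obtain

$$
Q_r+R_r\,\mathbb E_r\int_r^{r+h}v^\star_{r'}\,dr'\preceq\mathbb E_rQ_{r+h}.
$$

With $\psi$ as in Appendix A, $\int_p^1R_rf=\int_0^1f\cdot(\psi_r\circ Q_r)$. This functional of $f$ is progressive and has norm at most one. For $G\ge0$ as in (9) and $r\in[s,t]$, it follows that

$$
\mathbb E\bigl[G(L_{r+h}(p)-L_r(p))\bigr]\ge\mathbb E\Bigl[G\int_r^{r+h}\!\!\int_p^1R_rv^\star_{r'}\,du\,dr'\Bigr].
$$

Divide by $h$, integrate over $r$, and apply (9) and (10). Since $R_t$ also preserves the integral over $(0,1)$, the process $R_tv^\star_t$ satisfies (S), and hence (15).

The function $p\mapsto\int_p^1R_tv^\star_t$ interpolates the convex function $\Gamma_t$ linearly across disjoint intervals. It is therefore convex and at least $\Gamma_t$. By (15) and the maximality of $\Gamma_t$, the two are equal. Thus $R_tv_t^\star=v_t^\star$ for almost every $(t,\omega)$.

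Put $F_t(x)=\mu_t((-\infty,x))+\frac12\mu_t(\{x\})$, which lies in $(0,1)$ for $\mu_t$-almost every $x$. Using the right-continuous version of $v_t^\star$, set $b^\star_t=v^\star_t\circ F_t$ at those points and $b_t^\star=0$ elsewhere. Then $b^\star_t\circ Q_t=v^\star_t$, and Theorem 2.1 gives $b^\star\in\mathcal D(\mu)$.

*Step 4: minimality.* The comparison with every $b\in\mathcal D(\mu)$ was proved in Step 2. By (2) and Jensen's inequality, a population with projected drift $b$ has $\mathbb E\int f(a_t)\,dt\ge\mathbb E\int\!\int f(b_t)\,d\mu_t\,dt$. The resulting lower bound is attained by Theorem 2.1(c) applied to $b^\star$.

Finally, $\|v^\star_t\|$ is the total variation of the convex function $\Gamma_t$, namely $\gamma_t(0)-2\min\Gamma_t$. Since $\min\Gamma_t=\inf_p\gamma_t(p)$, this gives (7). ∎

## Appendix F. Proofs: finite populations

**Proof of Theorem 5.1(i).** The function $Q_t$ is constant on the $M$ equal cells of $(0,1)$. The process in (S) equals $\Sigma^k/M$ at $p=k/M$ and is linear in $p$ between these points. So the stated condition is (S).

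Given a labelling, select one individual uniformly and independently at time zero. The result is a population with flow $\mu$, and necessity follows from Theorem 2.1.

Conversely, the functions $g_k,m_k,q_k$ of (4) are constant on the cells, and we regard them as vectors. The vector $m_k$ is majorised by $q_k$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, it is a convex combination of permutations of $q_k$. The weights can be selected $\mathcal S_{t_k}$-measurably, as in Lemma 3.2.

Given $\mathcal S$, draw independent permutations $\rho_k$ with these weights, so that $\mathbb E[q_k(\rho_k(j))\mid\mathcal S]=m_k(j)$. Assign the initial ranks by an independent uniform permutation. At time $t_{k+1}$, move the individual of rank $j$ to rank $\rho_k(j)$. Let $X^{n,i}_t=Y^j_t$ while individual $i$ has rank $j$.

Each individual has a uniform rank given $\mathcal S$, and satisfies (6) in the filtration generated by $\mathbb S$ and all the ranks. Appendix C does not use total positivity. It therefore applies to the vector $(X^{n,1},\dots,X^{n,M})$, with test variables depending on all coordinates.

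For $t\in\mathbb D$, the conditional law of the sorted vector given $\mathcal S$ is the point mass at $Y_t$ for every $n$, and hence in the stable limit. By right-continuity, the limit has order statistics $Y$ at all times. ∎

**Proof of Theorem 5.1(ii).** Take any labelling. By (P1), $\Sigma^k-\Lambda^k$ is an $\mathbb F$-martingale.

Fix $k\ge1$, a rational time $s$ and a rational $\eta>0$. Let $\tau$ be the first time from $s$ onwards at which $Y^{k+1}-Y^k\le\eta$, or $T$ if there is none. On $\{\tau>s\}$ and for $t\in[s,\tau]$, let $H_t$ be the set of the $M-k$ individuals above this gap. Every individual stays at distance at least $\eta/2$ from the continuous midpoint of the gap. So $H$ is càdlàg and changes finitely often. Consequently

$$
\sum_{i>k}(Y^i_t-Y^i_s)=\sum_i\int_s^t\mathbf 1_{\{i\in H_{r-}\}}\,dX^i_r+\Xi_t,\qquad
\Xi_t=\sum_{s<r\le t}\Bigl(\sum_{i\in H_r}X^i_r-\sum_{i\in H_{r-}}X^i_r\Bigr).
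$$

Each term of $\Xi$ is non-negative, and is positive exactly when $H_r\ne H_{r-}$.

The stochastic integrals sum to a local martingale plus $\int_s^t\sum_{i>k}b_r(Y^i_r)\,dr$. Hence $\Xi-(\Lambda^k-\Lambda^k_s)$ is a local martingale on $[s,\tau]$. Localisation and monotone convergence give $\mathbb E\,\Xi_\tau=\mathbb E[\Lambda^k_\tau-\Lambda^k_s]$.

The countably many intervals $(s,\tau]$ have union $\{t>0:Y^k_t<Y^{k+1}_t\}$. Thus $d\Lambda^k$ almost surely gives no mass to this set if and only if, almost surely, no individual crosses the $k$th gap while it is open.

Since $Y$ is continuous, the vectors $X_{t-}$ and $X_t$ are both rearrangements of $Y_t$. An individual therefore jumps at $t$ exactly when it crosses some open gap. Both assertions follow. ∎
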